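# One linear treatment rule for many target populations: the sharp cost of robustification

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear treatment rule that is optimal in a trial can be poor in a target population, and the target is often unknown. We determine how much a single linear rule must lose relative to an oracle that is told the target and chooses a linear rule for it. Suppose that the possible targets form a convex family, that their density ratios to the trial have root mean square at most $\Gamma$, and that the oracle never loses more than $\eta$. With arbitrary covariates, a single rule may have to lose order $\Gamma\sqrt\eta$. With log-concave trial covariates, it need lose only order $\eta\log(\Gamma/\eta)$, whatever the dimension, the treatment effect and the shape of the targets. Gaussian covariates save a further $\log\log$ factor, and both orders are sharp. The rule is an explicit weighted average of linear rules, with weights that use only the first two moments of the trial covariates. For arbitrary covariates, we also find the exact cost of robustness for rules built from $k$ linear scores.

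**Keywords and phrases:** Individualized treatment rules, covariate shift, minimax linear decision, centerpoint, log-concave distribution.

## 1. Introduction

Treatment rules are derived in randomized trials and then used on patients who may differ from the trial participants. If treatment effects given the covariates are unchanged, the unrestricted optimal rule is unaffected by this difference. Clinical practice, however, calls for simple rules, typically linear ones. The best linear rule does depend on the covariate distribution, and a published guideline cannot be refitted for every population that will use it.

Zhao et al. (2019) drew attention to this problem. They proposed the minimax linear decision, which protects against a family of targets described by means and covariances. Later work has used bounds on the density ratio (Mo et al., 2021; Duchi and Namkoong, 2021), worst-case regret (Agarwal and Zhang, 2022), and calibration to summary statistics (Chu et al., 2023). These methods estimate the best rule for a chosen criterion. They leave open a prior question: when each possible target has a good linear rule, is there one linear rule that is good for all of them?

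Two general answers are available. Let $\eta$ bound the loss of the best linear rule in each target, and let $\Gamma$ bound the root mean square of the density ratios. If the trial population is among the targets, a change of measure bounds the loss of the trial-optimal rule by $\Gamma\sqrt\eta$ (Mansour et al., 2009). For a convex family with $m$ covariates, the minimax theorem and the centerpoint argument of Gilad-Bachrach et al. (2004) give a bound of order $m\eta$. Better guarantees are known for randomized classifiers (Zhai et al., 2021) and for deterministic classifiers outside the linear class (Larsen et al., 2024). Neither is a linear rule.

In this paper, we show that regularity of the *trial covariates alone* replaces the dimension by a logarithm. Put $\Lambda=\log(e\Gamma/\eta)$, with $\Gamma\ge2$. Up to universal constants, the largest possible worst-case loss of the best single linear rule is as follows.

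| Trial covariates | Loss |
|---|---|
| Arbitrary (trial among the targets) | $\min\{1,\ m\eta,\ \Gamma\sqrt\eta\}$ |
| Log-concave | $\min\{1,\ m\eta,\ \eta\Lambda\}$ |
| Gaussian | $\min\{1,\ m\eta,\ \eta\Lambda/\log(e\Lambda)\}$ |

The last two rows are the main result. They require no smoothness or margin condition on the treatment effect, and the targets need not be log-concave. They rest on a dimension-free centerpoint theorem: any list of linear rules can be replaced by one linear rule that agrees with a fraction of order $1/\log(1/\delta)$ of the list, for all but a fraction $\delta$ of patients.

Our construction is a constrained version of the normalization of Tyler (1987) and Forster (2002). The link between that normalization and points of depth of order $1/m$ is due to Cherapanamjeri (2024); see also arXiv:2612.19446. Regularized versions are familiar in covariance estimation (Wiesel, 2012). The new step is to combine the constraint with a small-ball argument that removes the dimension.

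Section 2 describes the criterion and the method. Section 3 states the results, including an exact answer for the Boolean combinations of linear rules suggested by Zhao et al. (2019). Section 4 gives two examples and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Background and the optimal treatment rule

Let $T$ be the outcome and $A\in\{-1,1\}$ the randomized treatment. Write the covariates as $X=(U,V)\in\mathbb R^D$, where $D=s+m$. The vector $U\in[-1,1]^s$ has first coordinate 1 and may also contain indicators or other bounded variables. The vector $V\in\mathbb R^m$ contains the remaining covariates. The table above has $s=1$.

Let $P$ be the distribution of $X$ in the trial. A target $Q$ has density ratio $w_Q=dQ/dP$. As in Zhao et al. (2019), we assume that the contrast
$$f^*(x)=E(T\mid X=x,A=1)-E(T\mid X=x,A=-1)$$
is the same in all populations. The optimal rule is $d^*=\operatorname{sign}(f^*)$, and a linear rule is $d_\beta(x)=\operatorname{sign}(\beta^\top x)$, with $\operatorname{sign}(0)=1$.

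### 2.2. The cost of not knowing the target population

For a weight $0\le W\le1$, define the loss
$$L_Q(d)=E_Q[W(X)I\{d(X)\ne d^*(X)\}].$$
This is the shortfall in the benefit criterion of Zhao et al. (2019). It is the lost value when $W=|f^*|$ and the misallocation rate when $W\equiv1$. For a family $\mathcal Q$ of targets, let
$$R(d)=\sup_{Q\in\mathcal Q}L_Q(d),\qquad \eta^*=\sup_{Q\in\mathcal Q}\inf_\beta L_Q(d_\beta).$$
Thus $\eta^*$ is the worst-case loss of the oracle. Clearly $\inf_\beta R(d_\beta)\ge\eta^*$. Our aim is a reverse inequality.

The trial-optimal rule does not supply a good one, even with one Gaussian covariate. Divide the line into consecutive intervals of probabilities $\eta$, $1/2$ and $1/2-\eta$, where $\eta\le1/8$. Let $f^*$ equal $1$, $-3\eta$ and $1$ on them, and let $W=|f^*|$. Treating everyone loses at most $3\eta$ in every target. The trial-optimal rule leaves the first interval untreated. For $\Gamma\ge2$, it loses $\min\{1,\Gamma\sqrt{\eta/2}\}$ in some target with $E_Pw_Q^2\le\Gamma^2$.

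### 2.3. Combining linear rules into one robust linear rule

Call a list $\beta_1,\ldots,\beta_N\in\mathbb R^D$ *admissible* if $N>D$ and any $D$ of its members are linearly independent. Any list can be made admissible by repetition and a small perturbation.

Given an integer $l\ge1$, put $\kappa=\min\{D,4(s+l)\}$. Let the symmetric matrix $M$ minimize
$$\Phi(M)=\frac1N\sum_{i=1}^N\log(\beta_i^\top M\beta_i)-\frac1\kappa\log\det M\quad\text{subject to}\quad 0\prec M\preceq I. \tag{1}$$
A minimizer exists by Lemma 2. The *aggregated rule* is
$$d^\circ=d_{\beta^\circ},\qquad \beta^\circ=\frac1N\sum_{i=1}^N\frac{\beta_i}{(\beta_i^\top M\beta_i)^{1/2}}. \tag{2}$$

Each rule determines its coefficients only up to scale, and (1) chooses the scales. The constraint makes $M$ differ from the identity in at most $\kappa$ directions, those in which the list is concentrated. The covariate distribution enters only through a preliminary standardization of $V$.

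### 2.4. Estimating the rule using empirical data

Take $W=|f^*|$, and let $\mathcal Q$ be the convex hull of a set $\mathcal Q_0$. Write $G_Q(\beta)=E_Q[f^*(X)I\{d_\beta(X)=1\}]$. With a trial of size $n\ge2$, we proceed as follows.

*Step 1.* Form estimates $\widehat G_Q(\beta)$ for $Q\in\mathcal Q_0$.

*Step 2.* Choose an admissible list that minimizes, to within $1/n$, the estimated maximum regret
$$\sup_{Q\in\mathcal Q_0}\Big\{\sup_\beta\widehat G_Q(\beta)-\frac1N\sum_i\widehat G_Q(\beta_i)\Big\}.$$

*Step 3.* Aggregate the list by (1)–(2) with $l=\lceil\log(n\Gamma^2)\rceil$. Call the result $\hat d$.

Step 2 applies the criterion of Agarwal and Zhang (2022) to mixtures of rules.

## 3. Theoretical results

We use the following assumptions, in which $K\ge1$, $\alpha\in\{1/2,1\}$, and $|\cdot|$ is the Euclidean norm.

**Assumption 1.** Under $P$, conditionally on $U$, the orthogonal projection of $V$ on any subspace of any dimension $j$ has a density bounded by $K^j$.

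**Assumption 2.** For every matrix $H$ with $m$ columns and every $p\ge1$,
$$(E_P|HV|^p)^{1/p}\le K(\|H\|_F+p^\alpha\|H\|_{\rm op}).$$

**Assumption 3.** The family $\mathcal Q$ is convex, and $E_Pw_Q^2\le\Gamma^2$ for every $Q\in\mathcal Q$.

Assumptions 1 and 2 concern only the trial. Suppose that $V$ is independent of $U$ and log-concave, with mean zero and identity covariance. Then both hold with $\alpha=1$ and a universal $K$, by two published results.

- Such a density in dimension $j$ is at most $C^j$. This is the functional form of the slicing theorem of Klartag and Lehec (2025), and it applies to every projection of $V$.
- A log-concave vector $Y$ satisfies $(E|Y|^p)^{1/p}\le C\{E|Y|+\sup_{|z|=1}(E|z^\top Y|^p)^{1/p}\}$ (Paouris, 2006; Adamczak et al., 2014). For $Y=HV$, the supremum is at most $Cp\|H\|_{\rm op}$.

For Gaussian $V$, both assumptions hold with $\alpha=1/2$. Approximate standardization suffices. Replacing $V$ by $HV+h$, where $|h|\le1$ and the square matrix $H$ has singular values in $[1/2,2]$, at most triples $K$.

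Convexity means that a mixture of possible targets is a possible target. It cannot be dropped: two populations can each have a perfect linear rule while no linear rule suits both.

Below, $C$ denotes a constant depending only on $K$.

**Theorem 1.** *Under Assumptions 1 and 2, for every admissible list and every $l\ge1$ there is a set $\mathcal E$ with*
$$P(\mathcal E)\le2\{e\,l^{(1-\alpha)/2}\}^{-l}$$
*such that, for all $x\notin\mathcal E$,*
$$\frac1N\sum_iI\{d_{\beta_i}(x)=d^\circ(x)\}\ge\frac1{C\min(D,s+l)}.$$
*Consequently, for every target, contrast and weight simultaneously,*
$$L_Q(d^\circ)\le C\min(D,s+l)\,\frac1N\sum_iL_Q(d_{\beta_i})+Q(\mathcal E). \tag{3}$$
*If $\kappa=D$, then $\mathcal E$ is empty and neither assumption is needed.*

For $0<\eta\le1$, put $\Lambda=\log(e\Gamma/\eta)$, $\Lambda_1=\Lambda$ and $\Lambda_{1/2}=\Lambda/\log(e\Lambda)$. Our main result follows.

**Theorem 2.** *Under Assumptions 1–3, if $\eta^*\le\eta$, there is a linear rule $d^\circ$ with*
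$$R(d^\circ)\le C\eta\,\min\{D,\ s+\Lambda_\alpha\}.$$

Each bounded covariate adds a constant to the multiplier, while the number of regular covariates may be arbitrarily large. The next theorem shows that the dependence on $m$, $\Gamma$ and $\eta$ is optimal, and that regularity is essential.

**Theorem 3.** *Let $s=1$, $\Gamma\ge2$, $0<\eta\le1$, and $j=\lfloor\min\{m,1/(2\eta),j_0\}\rfloor$. Consider three cases:*

*(a) $V$ is standard Gaussian and $j_0=\Lambda_{1/2}/6$;*

*(b) $V$ has independent Laplace coordinates of variance one and $j_0=\Lambda_1/6$;*

*(c) $V$ has a suitable discrete distribution and $j_0=\Gamma/(2\sqrt\eta)$.*

*In each case, if $j\ge3$, there are a contrast with $|f^*|\le1$ and a family satisfying Assumption 3 such that, for $W=|f^*|$,*
$$\eta^*\le\eta\qquad\text{and}\qquad\inf_\beta R(d_\beta)\ge j\eta.$$
*In case (c), the family contains $P$.*

When $j<3$, the corresponding entry of the table in Section 1 is of order $\eta$. That order is attained with $\mathcal Q=\{P\}$ and a contrast equal to $\eta,-\eta,\eta$ on the tertiles of one continuous covariate. This completes the lower bounds in the table. The upper bounds in its first row follow from the Cauchy–Schwarz inequality, and from Lemma 1 with the case $\kappa=D$ of Theorem 1.

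The guarantee carries over to trial data.

**Theorem 4.** *In the setting of Section 2.4, let $\epsilon_n=\sup_{Q\in\mathcal Q_0,\beta}|\widehat G_Q(\beta)-G_Q(\beta)|$. Under Assumptions 1–3,*
$$R(\hat d)\le C\{s+\log(n\Gamma)\}(\eta^*+\epsilon_n+n^{-1/2}).$$

Finally, we ask what can replace regularity of the covariates. A *$k$-score rule* is any Borel function of $k$ linear combinations of $X$. Boolean combinations of $k$ linear rules and trees with $k$ linear splits are examples. Let
$$B_r(q)=\Pr\{\operatorname{Binomial}(2r-1,q)\ge r\}.$$

**Theorem 5.** *Let $\Delta>2$, $r\ge1$ and $\mathcal Q=\{Q:w_Q\le\Delta\}$. Let $q_r\in(0,1/2)$ solve $B_r(q_r)=1/\Delta$.*

*(a) For every $P$, $f^*$ and $W$, the infimum of $R(d)$ over majority votes of $2r-1$ linear rules is at most $\eta^*/q_r$.*

*(b) For every $q\in(q_r,1/2)$, there are a dimension, a compactly supported $P$, and a contrast with $W=|f^*|=1$, such that $\eta^*\le q$ and every $2r$-score rule has $R(d)=1$.*

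The exact distribution-free multiplier for $2r-1$ or $2r$ scores is therefore $1/q_r$. Since $q^r\le B_r(q)\le(4q)^r$, it lies between $\Delta^{1/r}$ and $4\Delta^{1/r}$. It equals $\Delta$ for one or two scores, and is about $\sqrt{3\Delta}$ for three when $\Delta$ is large. Without regularity, a logarithmic multiplier requires of order $\log\Delta/\log\log\Delta$ scores.

For constant weights, part (a) is close to the arguments of Freund (1995) and Impagliazzo (1995). What Theorem 5 adds is the same constant for all weights, and its optimality among arbitrary functions of real-valued scores.

## 4. Examples

**Example 1: shifts in two moments.** Let $s=1$ and $V\sim N(0,I)$. Let $\mathcal Q$ consist of all mixtures of distributions $N(\mu,S)$ with $|\mu|\le\nu$, $\|S-I\|_F\le\rho$, and eigenvalues of $S$ in $[1/2,3/2]$. This is a Gaussian counterpart of the uncertainty set of Zhao et al. (2019). For each component,
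$$E_Pw^2=\det\{S(2I-S)\}^{-1/2}\exp\{\mu^\top(2I-S)^{-1}\mu\}\le\exp(\rho^2+2\nu^2),$$
and mixtures inherit this bound. A change of measure gives the guarantee $\exp(\nu^2+\rho^2/2)\sqrt\eta$. Theorem 2 gives
$$C\eta\Lambda/\log(e\Lambda),\qquad \Lambda=1+\nu^2+\rho^2/2+\log(1/\eta).$$
Exponential dependence on the two radii becomes at most quadratic.

**Example 2: a collection of sites.** Suppose that $\mathcal Q_0$ consists of $J$ populations with known density ratios, that $0\le T\le1$, and that randomization is one to one. Use
$$\widehat G_Q(\beta)=\frac1n\sum_{i=1}^n2A_iT_iw_Q(X_i)I\{d_\beta(X_i)=1\}.$$
For each site, the maximal inequality for VC classes bounds the root mean square of the uniform error by $C\Gamma\sqrt{D/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Hence $E\epsilon_n\le C\Gamma\sqrt{JD/n}$. Theorem 4 then applies with no outcome model and no nonparametric first stage.

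## 5. Discussion

With regular trial covariates, not knowing the target costs only a logarithmic factor in worst-case loss. Equivalently, if no single linear rule is acceptable for a convex family of targets, then some target in that family has no linear rule that is better by more than this factor.

The results have three limitations. First, the benchmark is the oracle's worst loss over the family, so a particular target may admit a much better rule. Second, the constants in Theorems 1, 2 and 4 are not optimized, and we report no numerical study. Third, Step 2 involves weighted classification and is computationally hard in general. Inequality (3) holds for every admissible list, however, so it also applies to lists produced by approximate methods.

## Appendix A: Proofs

**Lemma 1.** *Under Assumption 3, for every $\gamma>0$ there is an admissible list with $\sup_QN^{-1}\sum_iL_Q(d_{\beta_i})\le\eta^*+\gamma$.*

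*Proof.* This is the usual minimax argument. Let $\mathcal K$ be the closure in $L^2(P)$ of the density ratios. It is convex and weakly compact. Each loss is a linear functional of $w$ of norm at most one, so $\inf_\beta L_w(d_\beta)\le\eta^*$ throughout $\mathcal K$.

The weakly open sets $\{w:L_w(d_\beta)<\eta^*+\gamma/3\}$ cover $\mathcal K$. Take a finite subcover, with $J$ rules. The corresponding loss vectors form a convex subset of $\mathbb R^J$ disjoint from $[\eta^*+\gamma/3,\infty)^J$. A separating hyperplane has a nonnegative normal. Normalizing it gives a mixture of the $J$ rules with loss at most $\eta^*+\gamma/3$ on $\mathcal K$. Rational approximation and repetition give an equally weighted list with $N>D$, at a further cost of $\gamma/3$.

Admissible lists are dense. We may therefore replace each $\beta_i$ by a vector $\beta_i'$ within $t^2$ of $\beta_i+te_1$ so that the new list is admissible. Since the first coordinate of $x$ is 1, we have $d_{\beta_i'}(x)\to d_{\beta_i}(x)$ for every $x$ as $t\downarrow0$. Each loss changes by at most $\Gamma P(d_{\beta_i'}\ne d_{\beta_i})^{1/2}$, which tends to zero. ∎

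**Lemma 2.** *Problem (1) has a minimizer $M$. Put*
$$v_i=\frac{\beta_i}{(\beta_i^\top M\beta_i)^{1/2}},\qquad u_i=M^{1/2}v_i,\qquad\Sigma=\frac1N\sum_iu_iu_i^\top,$$
*and let $F=\ker(\Sigma-I/\kappa)$. Then $|u_i|=1$, $\operatorname{tr}\Sigma=1$, $\Sigma\preceq I/\kappa$, and $M$ is the identity on $F^\perp$.*

*Proof.* Multiplying $M$ by $t\ge1$ changes $\Phi$ by $(1-D/\kappa)\log t\le0$. For existence, it thus suffices to consider matrices with eigenvalues $\mu_1\le\dots\le\mu_D=1$.

By admissibility there is $c>0$ such that, for each $j<D$, every $j$-dimensional subspace lies within distance $c$ of at most $j$ of the $\beta_i$. Apply this to the span of the first $j$ eigenvectors of $M$. It shows that the $(j+1)$th smallest of the numbers $\beta_i^\top M\beta_i$ is at least $c^2\mu_{j+1}$. Therefore
$$\Phi(M)\ge2\log c+\Big(\frac1\kappa-\frac1N\Big)\log\frac1{\det M}.$$
Since $N>\kappa$, the right side diverges as $M$ becomes singular. Hence a minimizer exists.

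Let $Z$ be the gradient of $\Phi$ at a minimizer. Direct differentiation gives $M^{1/2}ZM^{1/2}=\Sigma-I/\kappa$. Every direction $-zz^\top$ is feasible, so $Z\preceq0$ and $\Sigma\preceq I/\kappa$.

The direction $I-M$ is also feasible, so $\operatorname{tr}\{Z(I-M)\}\ge0$. Both $-Z$ and $I-M$ are positive semidefinite, which forces $Z(I-M)=0$. Thus $(\Sigma-I/\kappa)(I-M)=0$. The range of the symmetric matrix $I-M$ lies in $F$, so its kernel contains $F^\perp$. The remaining claims follow from the definitions. ∎

**Proof of Theorem 1.** Use the notation of Lemma 2, and put
$$y_i=v_i^\top x,\qquad\tau(x)=\frac1N\sum_i|y_i|,\qquad\sigma(x)=|\Sigma^{1/2}x|.$$
We have $\tau(x)>0$, because $x\ne0$ and the $v_i$ span $\mathbb R^D$. Let $a(x)$ be the fraction of the list that agrees with $d^\circ(x)$.

*A deterministic bound.* The average of the $y_i$ is $\beta^{\circ\top}x$. Hence $N^{-1}\sum_i\{d^\circ(x)y_i\}_+\ge\tau/2$. Every index contributing to this sum agrees with $d^\circ(x)$, so by Cauchy–Schwarz,
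$$\tau^2\le4a(x)\,\frac1N\sum_iy_i^2.$$

Let $z=M^{-1/2}x$, so that $y_i=u_i^\top z$. Let $z_F$ be the projection of $z$ on $F$. By Lemma 2, $z$ and $x$ have the same projection on $F^\perp$. Since $F$ is an eigenspace of $\Sigma$,
$$\frac1N\sum_iy_i^2=z^\top\Sigma z\le\frac{|z_F|^2}{\kappa}+\sigma^2.$$
Moreover,
$$\frac{|z_F|^2}{\kappa}=z_F^\top\Sigma z=\frac1N\sum_i(u_i^\top z_F)y_i\le|z_F|\,\tau,$$
so $|z_F|\le\kappa\tau$. Combining these inequalities gives
$$1/a(x)\le4\kappa+4\sigma(x)^2/\tau(x)^2. \tag{4}$$

If $\kappa=D$, then $\Sigma=I/D$ and $F=\mathbb R^D$. The term in $\sigma$ is then absent, so $a(x)\ge1/(4D)$ everywhere, which proves the theorem in this case. From now on, $\kappa=4(s+l)<D$.

*The probability that $\tau$ is small.* Let $S$ be any subspace of dimension at most $\kappa/4$, and let $\Pi$ be the orthogonal projection on $M^{1/2}S$. Then
$$\frac1N\sum_i|\Pi u_i|^2=\operatorname{tr}(\Pi\Sigma)\le\frac14.$$
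At least half of the unit vectors $u_i$ are therefore at distance at least $2^{-1/2}$ from $M^{1/2}S$. Since $M^{1/2}$ is a contraction,
$$\operatorname{dist}(v_i,S)\ge2^{-1/2}\quad\text{for at least half of the indices }i. \tag{5}$$

Let $S_0$ be the span of the first $s$ coordinate vectors. Call a tuple $(i_1,\ldots,i_l)$ *separated* if each $v_{i_k}$ is at distance at least $2^{-1/2}$ from $S_0+\operatorname{span}(v_{i_1},\ldots,v_{i_{k-1}})$.

Fix $x$ with $\tau(x)\le t$. At least three quarters of the indices satisfy $|y_i|\le4t$. Choose indices successively, independently and uniformly. By (5), each choice meets both this bound and the distance requirement with conditional probability at least $1/4$. Thus a fraction at least $4^{-l}$ of all tuples are separated and satisfy $\max_k|v_{i_k}^\top x|\le4t$.

Now fix a separated tuple. The $V$-components of its vectors span a parallelepiped of $l$-dimensional volume at least $2^{-l/2}$. By Assumption 1, the conditional density of $(v_{i_k}^\top X)_{k\le l}$ given $U$ is at most $(\sqrt2K)^l$. This vector lies in $[-4t,4t]^l$ with probability at most $(8\sqrt2Kt)^l$. Averaging over tuples and using Fubini's theorem gives
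$$P(\tau\le t)\le4^l(8\sqrt2Kt)^l\le(46Kt)^l. \tag{6}$$

*The probability that $\sigma$ is large.* The matrix $\Sigma^{1/2}$ has Frobenius norm 1 and operator norm at most $\kappa^{-1/2}$. Since $|U|\le\sqrt s$, Assumption 2 gives
$$(E_P\sigma^l)^{1/l}\le\sqrt{s/\kappa}+K(1+l^\alpha\kappa^{-1/2})\le2Kl^{\alpha-1/2}. \tag{7}$$

*Conclusion.* Put $b=e\,l^{(1-\alpha)/2}$ and
$$\mathcal E=\{\tau\le1/(46Kb)\}\cup\{\sigma>2Kb\,l^{\alpha-1/2}\}.$$
By (6), (7) and Markov's inequality, $P(\mathcal E)\le2b^{-l}$. Outside $\mathcal E$,
$$\sigma/\tau\le92K^2b^2l^{\alpha-1/2}=92e^2K^2\sqrt l,$$
so (4) gives $1/a(x)\le C(s+l)$.

If $d^\circ$ errs at a point outside $\mathcal E$, every rule that agrees with it also errs there. Multiplying by $W$ and integrating with respect to $Q$ gives (3). ∎

**Proof of Theorem 2.** Take the list of Lemma 1 with $\gamma=\eta$. If $\alpha=1$, let $l=\lceil2\Lambda\rceil$. If $\alpha=1/2$, let $l=\lceil16\Lambda_{1/2}\rceil$. In the latter case $l\ge\sqrt{e\Lambda}$, so $(l\log l)/4\ge2\Lambda$.

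In both cases $l\le17\Lambda_\alpha$ and $P(\mathcal E)\le2e^{-2\Lambda}\le\eta^2/\Gamma^2$. By Cauchy–Schwarz, $Q(\mathcal E)\le\Gamma P(\mathcal E)^{1/2}\le\eta$ for every $Q\in\mathcal Q$. Substitution in (3) completes the proof. ∎

**Proof of Theorem 3.** The construction uses the first $j$ coordinates of $V$. Put $h=j^{-1/2}$ in case (a), and $h=1$ otherwise. In $\mathbb R^j$, let
$$a_i=h(je_i-\mathbf1),\qquad\mathcal C=[-h/4,h/4]^j,\qquad g_i(v)=\frac1j\sum_{k=1}^jv_k-v_i.$$
On $a_i+\mathcal C$, the function $g_i$ is negative and every other $g_k$ is positive. On $-a_i+\mathcal C$, the signs are reversed. Since $j\ge3$, these $2j$ cubes are disjoint.

Set $f^*=1$ on the cubes $a_i+\mathcal C$, $f^*=-1$ on the cubes $-a_i+\mathcal C$, and $f^*=0$ elsewhere. Let $S=\{f^*\ne0\}$ and $\theta=j\eta\le1/2$. In case (c), let $P$ put mass $\eta/2$ at each of the points $\pm a_i$, and its remaining mass at the origin. Define
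$$\mathcal Q=\{Q:E_Pw_Q^2\le\Gamma^2,\ Q(S)\le\theta\}.$$
This family is convex, and in case (c) it contains $P$. At each point of $S$, exactly one of the $j$ rules $\operatorname{sign}(g_i)$ errs. Hence $\eta^*\le\theta/j=\eta$.

Fix any linear rule, and let $S'\subset S$ be the set where it errs. Because $\sum_ia_i=0$, the points $a_i+c$ and the points $-a_i+c$ have the same centroid for each $c\in\mathcal C$. The rule must therefore err on at least one of these $2j$ points, whatever the values of the other coordinates.

It follows that $P(S')\ge\pi$. In case (c), $\pi=\eta/2$. In cases (a) and (b), $\pi$ is the volume of $\mathcal C$ times the least value of the $j$-dimensional density on the cubes.

We claim that $2\theta^2/\pi\le\Gamma^2$. In case (c), this says $4j^2\eta\le\Gamma^2$, which holds by the choice of $j$. On the cubes, $|v|^2\le2j$ in case (a), and $\sum_k|v_k|\le9j/4$ in case (b). Substituting in the two densities gives $\log(1/\pi)\le4j\log j$ and $\log(1/\pi)\le5j$, respectively. Also $\log(2j^2)\le j$, and $j\ge3$ forces $\Lambda\ge18$. In both cases,
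$$\log(2j^2/\pi)\le\Lambda\le2(\Lambda-1)=2\log(\Gamma/\eta),$$
which proves the claim.

Finally, $P(S)\le1/2$. Indeed $P(S)=\theta$ in case (c), and $P(S)\le2j(2\sqrt2)^{-j}$ in the other cases. The target
$$Q=\theta P(\cdot\mid S')+(1-\theta)P(\cdot\mid S^c)$$
therefore has $E_Pw_Q^2\le\theta^2/\pi+2\le\Gamma^2$. It belongs to $\mathcal Q$, and the rule loses $\theta=j\eta$ under it. ∎

**Proof of Theorem 4.** We have $L_Q(d_\beta)=E_Q(f^*)_+-G_Q(\beta)$. The regret of a list thus equals its average loss minus $\inf_\beta L_Q(d_\beta)$. Estimated and true regrets differ by at most $2\epsilon_n$.

By Lemma 1, the infimum of the maximum regret over admissible lists is at most $\eta^*$. The list chosen in Step 2 therefore has regret at most $\eta^*+4\epsilon_n+1/n$ on $\mathcal Q_0$. Its average loss is at most $2\eta^*+4\epsilon_n+1/n$ on $\mathcal Q_0$, and by linearity on $\mathcal Q$.

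Theorem 1 holds for every admissible list, including this data-dependent one. The choice of $l$ gives $Q(\mathcal E)\le\Gamma(2e^{-l})^{1/2}\le\sqrt{2/n}$. Now apply (3). ∎

**Proof of Theorem 5(a).** Write $B=B_r$. We first find $a,b\ge0$ such that
$$B(q)/q\le aB(q)+b\quad(0<q\le1),\qquad a+\Delta b=1/q_r. \tag{8}$$
Since $B'(q)$ is proportional to $\{q(1-q)\}^{r-1}$, the function
$$\psi(q)=\frac{B(q)}{qB'(q)}=\int_0^1\Big\{\frac{t(1-qt)}{1-q}\Big\}^{r-1}dt$$
is nondecreasing, and is at most one for $q\le1/2$. Put $a=\{1-\psi(q_r)\}/q_r$.

The derivative of $B(q)/q-aB(q)$ is $B'(q)[\{1-\psi(q)\}/q-a]$. It is nonnegative before $q_r$ and nonpositive after it. The maximum of this function is therefore $b=\psi(q_r)/(\Delta q_r)$, which proves (8). Markov's inequality also gives $B(q)\le2q$.

For bounded $Y\ge0$, we use the standard identity (Rockafellar and Uryasev, 2002)
$$\sup_{w_Q\le\Delta}E_QY=\min_{t\ge0}\{t+\Delta E_P(Y-t)_+\}. \tag{9}$$
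Take the list of Lemma 1, and let $q(x)$ be the fraction of its rules that err at $x$. By (9), some $t\ge0$ satisfies $t+\Delta E_P(Wq-t)_+\le\eta^*+\gamma$.

Draw $2r-1$ rules independently from the list, and let $d$ be their majority vote. It errs at $x$ with probability $B\{q(x)\}$. Using the threshold $at$ in (9) and averaging over the draws,
$$E\,R(d)\le at+\Delta E_P\{(W-at)_+B(q)\}.$$
Where $q=0$, the integrand vanishes. Where $q>0$,
$$(W-at)B(q)=\frac{B(q)}q(Wq-t)+t\Big\{\frac{B(q)}q-aB(q)\Big\}\le2(Wq-t)_++bt.$$
The right side is nonnegative, so it also bounds the positive part of the left side. Since $1/q_r>2$,
$$E\,R(d)\le(a+\Delta b)t+2\Delta E_P(Wq-t)_+\le(\eta^*+\gamma)/q_r.$$
Some draw attains this bound, and $\gamma$ is arbitrary. ∎

**Proof of Theorem 5(b).** Put $s=1$, $k=2r$ and $j=\lfloor qm\rfloor$. Let $Y$ be a fair sign. Give $j$ uniformly chosen coordinates of $V$ the sign $-Y$, and the others the sign $Y$. Independently, let the variables $\log|V_i|$ be independent and uniform on $[0,L]$.

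Since $j<m/2$, the sign $Y$ is a function of $V$, and we set $f^*=Y$. At every point, exactly $j$ of the rules $\operatorname{sign}(V_i)$ err. Hence $\eta^*\le q$.

Let $p_m$ be the probability that the majority of $2r-1$ given coordinate signs differs from $Y$. As $m\to\infty$, $p_m\to B_r(q)>1/\Delta$. Fix $m>k$ with $p_m>1/\Delta$.

*No function of $k$ given signs has error below $p_m$.* If $a$ of these signs are positive, the likelihoods under $Y=1$ and $Y=-1$ are proportional to
$$\binom{m-k}{j-k+a}\quad\text{and}\quad\binom{m-k}{j-a}.$$
For $a>r$, the first lower index is the larger, and the two indices sum to $2j-k<m-k$. The first likelihood is therefore at least the second. By symmetry, majority vote with random tie-breaking is optimal. It is equivalent to discarding one vote at random, so its error is $p_m$.

*Reduction from scores to signs.* Write a $k$-score rule as $d(v)=g(Hv)$. We may assume that $H\in\mathbb R^{k\times m}$ has rank $k$. For each set $J$ of $k$ columns, put
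$$\omega_J(v)=|\det H_J|\prod_{i\in J}|v_i|,$$
and let $J(v)$ be the almost surely unique maximizer.

For $0<\gamma<1$, let $\mathcal G$ be the event that $2\le|v_i|\le e^L/2$ for all $i$, and $\omega_J(v)\le\gamma\,\omega_{J(v)}(v)$ for all $J\ne J(v)$. For distinct sets $J,J'$ with nonzero determinants, $\log\omega_J(V)-\log\omega_{J'}(V)$ has density at most $1/L$. A union bound shows that $P(\mathcal G^c)\to0$ as $L\to\infty$, uniformly in $H$.

For $v\in\mathcal G$ and $J=J(v)$, define $v'$ by $v'_J=H_J^{-1}Hv$ and $v'_{J^c}=v_{J^c}$. Cramer's rule gives, for $i\in J$,
$$|v_i'/v_i-1|\le\sum_{i'\notin J}\frac{\omega_{(J\setminus\{i\})\cup\{i'\}}(v)}{\omega_J(v)}\le m\gamma.$$
For $\gamma$ small enough, depending only on $m$, the point $v'$ lies in the support, lies in the same orthant as $v$, and has $J(v')=J(v)$.

On each set $\mathcal G\cap\{J(v)=J\}$, the map $v\mapsto v'$ is linear with determinant one. The images of these sets are disjoint, so the map is injective and preserves volume. The density is proportional to $\prod_i|v_i|^{-1}$, so it decreases under the map by a factor of at most $(1+m\gamma)^k$.

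Define $d'(v)=g(H_{J(v)}v_{J(v)})$. Then $d'(v')=d(v)$ on $\mathcal G$. Conditionally on the magnitudes $|V_i|$, the rule $d'$ depends on $k$ given signs, so $P(d'=Y)\le1-p_m$. Changing variables gives
$$P(d=Y)\le(1+m\gamma)^k(1-p_m)+P(\mathcal G^c).$$

Choose $\gamma$ small and then $L$ large, so that the right side is below $1-1/\Delta$. Both choices are independent of the rule. Every $k$-score rule then has $P(d\ne Y)>1/\Delta$. The target $P(\cdot\mid d\ne Y)$ belongs to $\mathcal Q$, and the rule has loss one under it. ∎
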